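# On the least-squares subproblem of barrier methods and its solution in almost linear time when all minors have fast basis solves

Claude

*Autonomous unpublished manuscript*

A simplex iteration solves square systems with a basis. A barrier iteration solves a weighted least-squares problem, whose Cholesky factor may be dense even when every basis is triangular. We show that the second task is no harder than the first, up to a factor $n^{o(1)}\log(1/\epsilon)$ for relative accuracy $\epsilon$, provided that minors of the problem can be formed quickly and inherit its fast basis solves. The algorithm is randomized and uses exact arithmetic. Its operation count does not depend on the weights or on any condition number. Two consequences are almost-linear bounds for sparse matrices in which every basis $A_B$ gives a graph of $A_BA_B^{\mathrm T}$ of treewidth $n^{o(1)}$, and for least-squares polynomial fitting at arbitrary distinct complex nodes.

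*Key words:* Linear programming, barrier methods, least squares, basis preconditioners, volume sampling.

## 1. Introduction

Gill, Murray, Saunders, Tomlin and Wright (1986) observed that the work in a barrier method for linear programming is dominated by the problem

$$\underset{\pi}{\text{minimize}}\quad \|r-DA^{\mathrm T}\pi\|, \tag{1.1}$$

where $A$ is $m\times n$ and $D$ is a positive diagonal matrix that changes at every iteration. On one family of their models, the LU factors of the bases stayed sparse while the Cholesky factor of $AD^2A^{\mathrm T}$ filled in, and the barrier method lost ground as the size grew. They asked for good preconditioners for (1.1), and mentioned LU factors as a possible source. Behind this lies a general question: if the square systems of the simplex method are easy, must (1.1) be easy too?

The known almost-linear methods rely on particular structures. For network matrices, Spielman and Teng (2014) developed Vaidya's spanning-tree preconditioners into a nearly-linear-time solver. Daitch and Spielman (2008) extended this to generalized networks, with a logarithmic dependence on conditioning. If the graph of $AA^{\mathrm T}$ has small treewidth, Cholesky factorization is itself fast (see Dong, Lee and Ye, 2021). However, several modest generalizations of network systems are as hard as arbitrary linear systems (Kyng and Zhang, 2017). For arbitrary sparse systems, the recent bound of Kelner (2026) is nearly quadratic, and general linear programs can be solved in matrix multiplication time (Jiang, Kyng and Zöcklein, 2026).

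Preconditioning by a single basis has also been studied extensively (Monteiro, O'Neal and Tsuchiya, 2004; Oliveira and Sorensen, 2005; Schork and Gondzio, 2020). The resulting iteration bounds grow as a power of the dimension or depend on a condition measure of $A$.

We give an affirmative answer that refers to no particular structure. A *minor* is obtained by choosing a basis and discarding rows and columns of its tableau. Suppose that, in the original problem and in all its minors, a basis solve and the formation of a further minor cost at most $\alpha$ operations per remaining variable. Then, given one basis, a randomized algorithm solves (1.1) to relative accuracy $\epsilon$ in

$$\alpha\, n^{1+o(1)}\log(1/\epsilon)$$

exact arithmetic operations, for every $D$. This one algorithm covers networks, generalized networks and matrices of small treewidth. It also gives two bounds that, to our knowledge, are new.

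- Problem (1.1) takes $n^{1+o(1)}\log(1/\epsilon)$ operations whenever the graph of $A_BA_B^{\mathrm T}$ has treewidth $n^{o(1)}$ for *every basis* $A_B$. The graph of $AA^{\mathrm T}$ may have treewidth $\Omega(m)$.
- The same bound holds for weighted polynomial fitting of any degree at $n$ distinct complex nodes. Here the normal matrix is in general neither Hankel nor Toeplitz.

In Section 2 we define minors and state the assumption precisely. Section 3 shows that the tableau of a suitable random basis has few large singular values. Section 4 uses this fact in a recursive algorithm and proves the main theorem. The applications are given in Section 5, and the limits of the result are discussed in Section 6.

### 1.1. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $T^*$ is the adjoint of $T$. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. We write $T_i$ for row $i$ of $T$, and $T[I,J]$ for a submatrix.

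An *operation* is an exact arithmetic operation, a square root, a comparison or the generation of a random number. The letter $n$ always denotes the size of the original problem, which we may assume to be large. *With high probability* means with probability at least $1-n^{-c}$ for any prescribed constant $c$. Implied constants may depend on $c$.

## 2. Bases, minors and projectors

### 2.1. The subproblem as a projection

We assume that $A$ has full row rank. Solving (1.1) amounts to projecting $r$ onto the range of $DA^{\mathrm T}$, so we work with subspaces.

Let $V$ be a subspace of $\mathbb F^E$, and call the members of $E$ *elements*. A set $B\subseteq E$ is a *basis* of $V$ if $v\mapsto v_B$ is a bijection from $V$ to $\mathbb F^B$. Put $N=E\setminus B$. The *tableau* of $B$ is the matrix $T$ such that $v_N=Tv_B$ for all $v\in V$. We then write $V=\mathcal G(T)$. If $P$ is the orthogonal projection onto $V$, then

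$$V=\operatorname{range}Y,\qquad Y=\begin{pmatrix}I\\T\end{pmatrix},\qquad P=Y(I+T^*T)^{-1}Y^*. \tag{2.1}$$

The complement $V^\perp$ has basis $N$ and tableau $-T^*$.

For $V=\operatorname{range}A^{\mathrm T}$ these are the bases of the simplex method, and $T=(A_B^{-1}A_N)^{\mathrm T}$. A product with $T$ or $T^*$ requires one solve with $A_B$ or its transpose, and one product with $A_N$ or its transpose.

### 2.2. Minors

Given a basis $B$ and a set $W\subseteq E$, the associated *minor* of $V$ is

$$V'=\{v_W:\ v\in V,\ v_{B\setminus W}=0\}. \tag{2.2}$$

It has basis $B\cap W$ and tableau $T[N\cap W,\,B\cap W]$. If $B'$ is any basis of $V'$, then $B'\cup(B\setminus W)$ is a basis of $V$. The original subspace $V_0\subseteq\mathbb F^n$ has *depth* zero, and each application of (2.2) increases the depth by one.

**Assumption A$(\alpha,\gamma)$.** The subspace $V_0$ and its minors have descriptions with the following property. Given the description of a subspace of depth $j$ with $s$ elements, and any basis $B$ of it, each of these tasks takes at most $\alpha\gamma^js$ operations:

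1. multiplying a vector by the tableau of $B$ or by its adjoint;
2. constructing the description of the minor (2.2) for a given $W$.

Here $\alpha,\gamma\ge1$ are known, and the cost of any factorization is included. The parameter $\gamma$ allows descriptions to become less economical with depth.

The weights play no part in this assumption. The scaled subspace $DV$ has the same bases as $V$, its tableau is $D_NTD_B^{-1}$, and its minors are scaled minors of $V$. Weights can therefore be stored separately and applied in $O(s)$ operations.

### 2.3. Approximate projections

A *projector* for $V$ is a procedure that applies a fixed Hermitian matrix $\Pi$ with

$$\tfrac12P\preceq\Pi\preceq\tfrac32P.$$

The range of $\Pi$ is exactly $V$. Its accuracy is improved by forming

$$\Pi_l=I-(I-\Pi)^l,\qquad\text{for which}\qquad (1-2^{-l})P\preceq\Pi_l\preceq(1+2^{-l})P. \tag{2.3}$$

**Lemma 2.1.** (a) *Suppose that $T$ and $T'$ have the same set of columns, and that for a known $\kappa\ge1$,*

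$$\tfrac12(I+T'^*T')\preceq I+T^*T\preceq\kappa(I+T'^*T').$$

*A projector for $\mathcal G(T')$ yields one for $\mathcal G(T)$, each application of which uses $O(\sqrt\kappa)$ applications of the first and $O(\sqrt\kappa)$ products with $T$ and $T^*$.*

(b) *Suppose that $\|T\|\le K$. A projector for $\mathcal G(T)$ yields one for $\mathcal G(T)^\perp$, each application of which uses $O(\log(2+K))$ applications of the first and two products.*

**Proof.** (a) Let $B$ index the columns, and let $\Pi'$ be the given projector. By (2.1), the block $\Pi'[B,B]$ lies between $\frac12$ and $\frac32$ times $(I+T'^*T')^{-1}$. Use this block to precondition Chebyshev iteration for $I+T^*T$. After $O(\sqrt\kappa)$ steps, the iteration defines a Hermitian matrix $Z$ between $\frac12$ and $\frac32$ times $(I+T^*T)^{-1}$. Then $YZY^*$ is a projector.

(b) We have $(I-P)[N,N]=(I+TT^*)^{-1}\succeq(1+K^2)^{-1}I$. Choose $l$ so that $2^{-l}\le\frac12(1+K^2)^{-1}$. By (2.3), the matrix $Z=(I-\Pi_l)[N,N]$ lies between $\frac12$ and $\frac32$ times $(I+TT^*)^{-1}$. Now substitute $Z$ for the inverse in (2.1), written for the tableau $-T^*$. □

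## 3. Random bases

### 3.1. Summary of known properties

The *volume distribution* of $V$ assigns to a basis $B'$ the probability

$$\nu_V(B')=|\det Y_{B'}|^2/\det(Y^*Y),$$

where $Y$ is any matrix of full column rank with range $V$, and $Y_{B'}$ consists of its rows in $B'$. In terms of the tableau $T$ of any basis $B$,

$$\nu_V(B')=\nu_V(B)\,\bigl|\det T[B'\setminus B,\ B\setminus B']\bigr|^2,\qquad \nu_V(B)=\frac1{\det(I+T^*T)}. \tag{3.1}$$

An element $i$ belongs to the random basis with probability $P_{ii}$ (see Lyons, 2003). For $i\in N$ this is the *score* $\tau_i(T)$. We define it and its sum by

$$\tau_i(T)=T_i(I+T^*T)^{-1}T_i^*,\qquad d(T)=\sum_i\tau_i(T)=\operatorname{tr}\bigl(I-(I+T^*T)^{-1}\bigr).$$

The number $d(T)$ does not increase when rows are deleted. It is at most the rank of $T$, and at most $\ln\det(I+T^*T)$.

We use three published results.

**(F1) Exchange coupling.** If $V_1\subseteq V_2$, then draws $B_1$ from $\nu_{V_1}$ and $B_2$ from $\nu_{V_2}$ can be coupled so that $B_1\subseteq B_2$ (Lyons, 2003, Section 6). Apply this to the restrictions to $E\setminus\{i\}$ of $\{v\in V:v_i=0\}$ and of $V$. It follows that, if $0<P_{ii}<1$, a basis conditioned to contain $i$ and a basis conditioned to omit $i$ can be coupled to differ by one exchange.

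**(F2) Entropy contraction.** Consider the step that removes $f$ uniformly chosen elements from a basis, and then draws from $\nu_V$ conditioned to contain the rest. This step multiplies the relative entropy of any distribution with respect to $\nu_V$ by at most $1-f/\dim V$. Cryan, Guo and Mousa (2021) prove the contraction for each single removal, for all homogeneous strongly log-concave distributions, and the factors telescope. The distribution $\nu_V$ is strongly Rayleigh (Borcea, Brändén and Liggett, 2009), and hence belongs to this class.

**(F3) Row sampling.** Call probabilities $p_i\in(0,1]$ *adequate* for $T$ if $p_i\ge\min\{1,C\tau_i(T)\log n\}$, where $C\ge8$ is a sufficiently large constant. A *sample* $T'$ contains each row $T_i/\sqrt{p_i}$ independently with probability $p_i$. Suppose that $T$ has at most $n$ rows and columns. By the scalar and matrix Chernoff inequalities (Tropp, 2012), with high probability $T'$ has $O(\sum_ip_i+\log n)$ rows and

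$$\tfrac12(I+T^*T)\preceq I+T'^*T'\preceq2(I+T^*T). \tag{3.2}$$

### 3.2. The tableau of a random basis

Bounds on the expected Frobenius norm under volume sampling are well known (see Avron and Boutsidis, 2013). We need control of the whole spectrum.

**Lemma 3.1.** *Let $V$ have $s\le n$ elements, and let $T$ be the tableau of a basis drawn from $\nu_V$. For every $k>0$,*

$$\mathbb E\,\det(I+T^*T/k^2)\le e^{s/k}.$$

*Consequently, with high probability, $d(T/k)\le s/k+O(\log n)$ and $\|T\|\le n^{O(1)}$.*

**Proof.** Let $T$ be the tableau of a fixed basis $B$. By the Cauchy–Binet formula, $\det(I+T^*T/k^2)$ is the sum of $k^{-2j}|\det M|^2$ over all $j\ge0$ and all $j\times j$ submatrices $M$ of $T$. Thus (3.1) gives

$$\nu_V(B)\det(I+T^*T/k^2)=\sum_{B'}\nu_V(B')\,k^{-|B\triangle B'|}.$$

Sum over the bases $B$, and on the right extend this sum to all subsets of $E$. The result is at most $(1+1/k)^s\le e^{s/k}$.

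Markov's inequality now gives the bound on $d(T/k)$. The choice $k=s$ gives the bound on $\|T\|$. □

Replacing $T$ by $T/k$ changes $I+T^*T$ by a factor of at most $k^2$, which costs $O(k)$ Chebyshev steps. By Lemma 3.1, about $s/k$ rows and columns then suffice to represent the problem. The number of steps and the reduction in size cancel, and this makes a recursion possible. The same exchange rate occurs in the sparsifiers of Batson, Spielman and Srivastava (2012). The remaining difficulty is to draw the basis and select the rows and columns without already having a least-squares solver.

## 4. A recursive algorithm

### 4.1. The recursion

Fix a parameter $k$, to be chosen in Section 4.6. The procedure receives a scaled minor $V$ with $s$ elements, together with an arbitrary basis. It returns a draw from $\nu_V$, and projectors for $V$ and $V^\perp$. The cases $V=\{0\}$ and $V=\mathbb F^E$ are trivial. Otherwise it proceeds as follows.

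1. If $s\le k$, form the tableau using $s$ products. Compute $P$ explicitly, draw a basis by successive conditioning in $O(s^3)$ operations, and return.
2. Draw a basis from $\nu_V$ (Sections 4.3 and 4.4).
3. Construct the projectors from its tableau (Section 4.5).

A *subproblem* is a subspace $\mathcal G(\hat T)$, where $\hat T$ is a submatrix of a tableau of $V$ with its rows and columns scaled. It is a scaled minor whose depth is one greater than that of $V$, and it is treated by a recursive call.

In Lemmas 4.2–4.4 we suppose that recursive calls return exact draws and valid projectors. The error in this supposition is accounted for in Section 4.6. Every product in those lemmas is obtained from a product with a tableau of $V$ or its adjoint, by scaling, padding with zeros and restricting.

### 4.2. Selection of rows

The following lemma adapts the repeated halving of Cohen et al. (2015) and Cohen, Musco and Musco (2017).

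**Lemma 4.1.** *Let $T$ have at most $n$ rows and columns, and suppose that $d(T)\le f$ for a known $f\ge1$. With high probability, adequate probabilities with sum $O(f\log^2n)$ can be found using:*

- *$O(\log^3n)$ products with $T$;*
- *$O(\log^2n)$ projectors, each applied $O(\log n)$ times.*

*Each projector is for a subspace $\mathcal G(T')$, where $T'$ consists of $O(f\log^2n)$ scaled rows of $T$ and $\|T'\|^2\le1+2\|T\|^2$.*

**Proof.** Let $N_0$ be the set of rows, and obtain $N_{l+1}$ from $N_l$ by retaining each row with probability $\frac12$. Let $T^{(l)}$ consist of the rows in $N_l$. For $q=\lceil\log_2n\rceil+4$, the set $N_q$ is empty with probability at least $15/16$. Suppose that it is. We find adequate probabilities for $T^{(l)}$ in the order $l=q-1,\dots,0$.

For $i\in N_l$, define

$$\tau_i'=T_i\bigl(I+T^{(l+1)*}T^{(l+1)}\bigr)^{-1}T_i^*\ \ge\ \tau_i(T^{(l)}).$$

Draw a sample $T'$ of $T^{(l+1)}$, and obtain a projector $\Pi$ for $\mathcal G(T')$. Let $\Pi_B$ consist of the rows of $\Pi$ indexed by the columns of $T$. Since $\frac14P\preceq\Pi^2\preceq\frac94P$, the matrix $\Pi_B\Pi_B^*$ is within constant factors of $(I+T'^*T')^{-1}$. By (3.2), the squared norm of row $i$ of $T\Pi_B$ is therefore within constant factors of $\tau_i'$.

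Multiplying $T\Pi_B$ by $O(\log n)$ Gaussian vectors gives, with high probability, estimates $u_i$ of all these squared norms to within a factor of two. Set

$$p_i=\min\{1,\ C'u_i\log n+1/n\},$$

with $C'$ a large constant. These probabilities are adequate for $T^{(l)}$, and their sum is at most $1+O(\log n)\sum_{i\in N_l}\min\{1,\tau_i'\}$.

To bound the last sum, let $\sigma_i$ be the score of row $i$ in the matrix with rows $N_{l+1}\cup\{i\}$. It equals $\tau_i'$ if $i\in N_{l+1}$, and $\tau_i'/(1+\tau_i')$ otherwise. Hence $\min\{1,\tau_i'\}\le2\sigma_i$. Given $N_l$, the number $\sigma_i$ is independent of whether $i$ is retained, so

$$\mathbb E\sum_{i\in N_l}\sigma_i=2\,\mathbb E\sum_{i\in N_{l+1}}\sigma_i=2\,\mathbb E\,d(T^{(l+1)})\le2f.$$

Abandon the attempt if $N_q\neq\emptyset$, or as soon as some $\sum_ip_i$ exceeds a large constant times $f\log^2n$. By Markov's inequality at the $q$ levels, an attempt is completed with probability at least $\frac12$. Thus $O(\log n)$ attempts suffice with high probability. The bounds on $T'$ follow from (F3). □

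### 4.3. Drawing a basis when the dimension is small

Anari, Liu and Vuong (2022) showed that sampling from a strongly Rayleigh distribution reduces to sampling on small ground sets. We use a chain of the same kind, for which (F1) gives a short analysis.

**Lemma 4.2.** *Let $T$ consist of at most $f$ columns of a tableau of $V$, and let $U=\mathcal G(T)$. A draw within total variation distance $n^{-c}$ of $\nu_U$ can be obtained from $O(\log^2n)$ recursive calls on subproblems with $O(f\log^2n)$ elements, together with $O(\log^3n)$ products and applications of their projectors.*

**Proof.** Let $Z$ index the columns of $T$. Since $d(T)\le f$, Lemma 4.1 supplies adequate probabilities, and the projectors it needs are those of subproblems of the stated size. Put $p_i=1$ for $i\in Z$.

For $W\supseteq Z$, let $U_W$ be the restriction of $U$ to $W$, with coordinate $i$ multiplied by $p_i^{-1/2}$. This is a subproblem. Its volume distribution $\nu_W$ satisfies

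$$\nu_W(S)\ \propto\ \nu_U(S)\prod_{i\in S}p_i^{-1}\qquad(S\subseteq W). \tag{4.1}$$

Starting from $S=Z$, repeat the following step. Choose a set $R$ containing each element $i$ independently with probability $p_i$, put $W=R\cup S$, and replace $S$ by a draw from $\nu_W$. With high probability, $|W|=O(f\log^2n)$.

If $S$ has distribution $\nu_U$, then the pair $(S,W)$ has probability

$$\nu_U(S)\prod_{i\in W\setminus S}p_i\prod_{i\notin W}(1-p_i).$$

The conditional distribution of $S$ given $W$ is thus (4.1), so $\nu_U$ is stationary.

To bound the mixing time, measure the distance between bases $S$ and $\tilde S$ by $|S\setminus\tilde S|$, and run two copies of the chain with the same $R$. Suppose that the rows selected by $R$ satisfy (3.2). Let $W\supseteq R$ and $i\in W\setminus R$. Then $p_i<1$, and the probability under $\nu_W$ that $i$ is in the basis is at most $2\tau_i(T)/p_i\le\frac14$.

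By (4.1), $\nu_{W\setminus\{i\}}$ is $\nu_W$ conditioned to omit $i$. Hence (F1) couples these two distributions with expected distance at most $\frac14$. We can pass from $R\cup S$ to $R\cup\tilde S$ by adding or removing at most $2|S\setminus\tilde S|$ elements outside $R$. Composing the couplings shows that one step halves the expected distance.

Failure of (3.2) has arbitrarily small inverse-polynomial probability, and distances never exceed $n$. Therefore $O(\log n)$ steps suffice. □

### 4.4. Drawing a basis in general

We now apply Lemma 4.2 to blocks of a basis. The starting basis may be arbitrarily ill-conditioned. As in Anari et al. (2021), its influence is removed by first resampling each of its elements once.

**Lemma 4.3.** *If $s>k$, a draw within total variation distance $n^{-c}$ of $\nu_V$ can be obtained from any starting basis by $O(k\log n)$ uses of Lemma 4.2 with $f\le\lceil s/k\rceil$.*

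**Proof.** Put $f=\min\{\dim V,\lceil s/k\rceil\}$. Let $B$ be the current basis, with tableau $T$. For $Z\subseteq B$ with $|Z|\le f$, a *block exchange* draws $S$ from $\nu_U$, where $U=\mathcal G(T[N,Z])$, and sets $\bar B=(B\setminus Z)\cup S$. By (3.1), this is a draw from $\nu_V$ conditioned to contain $B\setminus Z$. We analyze exact draws, since the errors of Lemma 4.2 simply add.

First partition the starting basis into $O(k)$ blocks of size at most $f$, and exchange them in turn. Each block is still in the basis when its turn comes.

Consider one such exchange, and put $\bar N=E\setminus\bar B=(N\cup Z)\setminus S$. If $u\in V^\perp$, then $u_{N\cup Z}\in U^\perp$, and $\bar N$ is a basis of $U^\perp$. Lemma 3.1, applied to $U$, shows that with high probability

$$\|u_{N\cup Z}\|\le n^{O(1)}\|u_{\bar N}\|\qquad\text{for all }u\in V^\perp.$$

Every element lies in $N\cup Z$ for at least one of these exchanges, and there are at most $n$ of them. Chaining the inequalities gives $\|u\|\le n^{O(n)}\|u_{\bar N}\|$ for the last $\bar N$. The last tableau therefore has norm at most $n^{O(n)}$. By (3.1), its basis satisfies $\ln(1/\nu_V(\bar B))=O(n^2\log n)$.

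This quantity is the relative entropy of the point mass at $\bar B$. Now perform $O(k\log n)$ further exchanges, each with a uniformly chosen $Z$ of size $f$. By (F2), each multiplies the relative entropy by at most $1-1/k$. Pinsker's inequality completes the proof. □

### 4.5. Construction of the projectors

We reduce first the rows of the tableau and then its columns. Nested preconditioners of a related kind are used by Dereziński, Musco and Yang (2025). Here it is essential that the innermost problem is again a minor.

**Lemma 4.4.** *Let $s>k$, and let a basis drawn from $\nu_V$ be given. With high probability, projectors for $V$ and $V^\perp$ can be constructed from $O(\log^4n)$ recursive calls on subproblems with $O((s/k)\log^5n)$ elements, together with $O(\log^5n)$ products and applications of their projectors. Applying either new projector takes $O(k\log^2n)$ products and applications of a subproblem's projector.*

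**Proof.** Let $T$ be the tableau. By Lemma 3.1 we may suppose that $\|T\|\le n^{O(1)}$ and $d(T/k)\le f$, where $f=O((s/k)\log n)$.

Call $T'$ *short* if it consists of $O(f\log^2n)$ scaled rows of $T$ and has norm $n^{O(1)}$. We first construct a projector for $\mathcal G(T')$ when $T'$ is short.

The complement $\mathcal G(T')^\perp$ has tableau $-T'^*$, whose rank is $O(f\log^2n)$. Apply Lemma 4.1 to this tableau. It asks for $O(\log^2n)$ projectors for subspaces $\mathcal G(-\hat T^*)=\mathcal G(\hat T)^\perp$, where $\hat T$ consists of $O(f\log^4n)$ scaled columns of $T'$. Each $\mathcal G(\hat T)$ is a subproblem of the stated size, so a recursive call supplies the required projector.

Draw one more sample with the resulting probabilities, and make one more call. Lemma 2.1(a), with $\kappa=2$, gives a projector for $\mathcal G(T')^\perp$. Lemma 2.1(b) then gives one for $\mathcal G(T')$. An application of the latter uses $O(\log n)$ products and applications of a subproblem's projector.

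Next apply Lemma 4.1 to $T/k$. All the $O(\log^2n)$ projectors it requires belong to short matrices, and are constructed as above. Draw a sample $T'$ of $T/k$ with the resulting probabilities. It too is short, and (3.2) gives

$$\tfrac12(I+T'^*T')\preceq I+T^*T/k^2\preceq I+T^*T\preceq2k^2(I+T'^*T').$$

Lemma 2.1(a) yields a projector for $V$ that applies the projector for $\mathcal G(T')$ a total of $O(k)$ times. Lemma 2.1(b) yields one for $V^\perp$ at a further factor $O(\log n)$. Multiplying these counts gives the stated bounds. □

### 4.6. Choice of the parameter

We can now prove the main result.

**Theorem 4.1.** *Let $V_0\subseteq\mathbb F^n$ satisfy Assumption A$(\alpha,\gamma)$, and let one basis be given. Let $D$ be any positive diagonal matrix, and let $P$ be the orthogonal projection onto $V=DV_0$. There is a randomized algorithm that uses*

$$\mathcal W=\alpha\,n\,\exp\Bigl(O\bigl(\sqrt{\log n\,\log(\gamma\log n)}\,\bigr)\Bigr) \tag{4.2}$$

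*exact operations and produces the following.*

(i) *A basis whose distribution is within total variation distance $n^{-c}$ of $\nu_V$.*

(ii) *With high probability, a procedure that, for every $r$ and every $\epsilon\in(0,\frac12]$, returns in $\mathcal W\log(1/\epsilon)$ operations vectors $v\in V$ and $u\in V^\perp$ with*

$$\|v-Pr\|\le\epsilon\|Pr\|,\qquad\|u-(I-P)r\|\le\epsilon\|(I-P)r\|.$$

*In particular, $\mathcal W=\alpha n^{1+o(1)}$ whenever $\gamma=n^{o(1)}$.*

**Proof.** If $\gamma>n$, the direct computation in Step 1 meets (4.2). We therefore assume that $\gamma\le n$.

Let $\Lambda$ be a sufficiently large constant times $\log^5n$. By Lemmas 4.2–4.4, a call with $s>k$ elements makes at most $\Lambda k$ recursive calls, each with at most $\Lambda s/k$ elements. It performs at most $\Lambda k$ products and at most $\Lambda k$ applications of subproblems' projectors. The same two bounds cover one application of the projectors it returns. All other work consists of forming the subproblems and of $O(\Lambda ks)$ operations on vectors and index sets.

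Calls at depth $j$ thus have at most $s_j=n(\Lambda/k)^j$ elements. Let $\mathcal W_j$ bound the cost of such a call together with one application of its projectors. Allowing also for Step 1, we have

$$\mathcal W_j\le O(\Lambda k^2\alpha\gamma^js_j)+3\Lambda k\,\mathcal W_{j+1}.$$

The last term is absent at the first depth $h$ for which $s_h\le k$. The powers of $k$ cancel when the recurrence is expanded, leaving

$$\mathcal W_0\le O(\Lambda k^2\alpha n)\sum_{j=0}^h(3\Lambda^2\gamma)^j.$$

Choose $k=\Lambda\exp\sqrt{\ln n\,\ln(\Lambda\gamma)}$. Then $h\le1+\sqrt{\ln n/\ln(\Lambda\gamma)}$, and (4.2) follows.

The total number of calls is at most $\sum_{j\le h}(\Lambda k)^j$. For large $n$ this is at most $n^{c_0}$, with $c_0$ an absolute constant. Working upwards from the deepest calls, couple each approximate draw to an exact draw from its intended distribution. If the calls made by a given call are exact and valid, the lemmas bound the probability that its own coupling or construction fails by an arbitrarily small inverse power of $n$. A union bound proves (i) and the validity of the final projectors. The algorithm is stopped if it exceeds the operation bound.

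Part (ii) now follows from (2.3), applied to $V$ and to $V^\perp$ with $l=\lceil\log_2(1/\epsilon)\rceil$. □

## 5. Applications

### 5.1. Sparse matrices whose bases have small treewidth

The *row graph* of a matrix joins two rows if some column is nonzero in both. We say that a real matrix $A$ has *basis width* at most $w$, where $w\ge1$, if the row graph of every basis $A_B$ has treewidth at most $w$. Equivalently, every $A_BA_B^{\mathrm T}$ can be ordered so that its symbolic Cholesky factor has at most $w+1$ nonzeros per column. The ordering may differ from one basis to another. Every nonzero column lies in some basis, and so has at most $w+1$ nonzeros.

A matrix with at most two nonzeros per column has basis width at most $2$, since independent columns form a graph with at most one cycle in each component. Appending $q$ arbitrary side constraints gives basis width at most $2q+2$. In either case the row graph of $A$ itself may contain an expander on all the network rows. The next theorem does not require any network structure to be present or identified.

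**Theorem 5.1.** *Let $A$ be a real $m\times n$ matrix of full row rank and basis width at most $w$. Suppose that $w$ and one basis are given. For any positive diagonal $D$, any $r$ and any $\epsilon\in(0,\frac12]$, a randomized algorithm finds with high probability a vector $\pi$ such that*

$$\|DA^{\mathrm T}(\pi-\pi_{\rm opt})\|\le\epsilon\|DA^{\mathrm T}\pi_{\rm opt}\|,$$

*where $\pi_{\rm opt}$ solves (1.1). The number of exact operations is*

$$n\exp\Bigl(O\bigl(\sqrt{\log n\,\log(w\log n)}\,\bigr)\Bigr)\log(1/\epsilon).$$

**Proof.** We verify Assumption A for $V_0=\operatorname{range}A^{\mathrm T}$, with $\alpha=(2w)^{O(1)}\log n$ and $\gamma=(2w)^{O(1)}$.

*Descriptions.* A minor of depth $j$ with element set $E$ is stored in the form

$$V=\{A_E^{\mathrm T}\pi:\ \pi\in\mathbb R^{\mathcal R},\ C^{\mathrm T}\pi=0\}.$$

Here $\mathcal R$ is a set of rows containing all nonzeros of the columns $A_E$, and $C$ is a matrix of auxiliary columns. The auxiliary columns are divided into nonempty *groups*. Each group is assigned a set of at most $\rho_j$ rows that contains its nonzeros. We maintain two properties.

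(P1) For every basis $B$ of $V$, the matrix $K=(A_B\ \ C)$ is square and nonsingular.

(P2) For every basis $B$ of $V$, the bipartite graph $H(B)$ that joins each column of $A_B$, and each group, to its rows has treewidth at most $w+1$.

Property (P1) is equivalent to saying that $C$ has full column rank and that $A_E^{\mathrm T}$ is injective on the null space of $C^{\mathrm T}$.

At depth zero there are no groups, and we put $\rho_0=w+1$. The rows of any column of $A_B$ form a clique in the row graph, and hence lie in one bag of a tree decomposition. Attaching a new bag for each column, containing that column and its rows, proves (P2).

*Products.* For a graph with $\ell$ vertices and treewidth $O(w)$, Fomin et al. (2018) compute a tree decomposition of width $O(w^2)$ in time $O(w^7\ell\log\ell)$. Apply this to $H(B)$, which has at most $2|\mathcal R|$ vertices. In every bag, replace each column or group by its rows. The bags containing a given row remain connected, because the subtree of that row meets the subtree of each of its neighbors.

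We obtain a tree decomposition of the row graph of $K$ with bags of size at most $\beta=O(w^2\rho_j)$, where we take $\beta\ge\rho_j$. The rows of each column or group lie in one bag. Thus $KK^{\mathrm T}$ has a Cholesky factorization computable in $O(|\mathcal R|\beta^2)$ operations, which gives solves with $K$ and $K^{\mathrm T}$. The tableau is applied by

$$Ty=A_N^{\mathrm T}K^{-\mathrm T}\begin{pmatrix}y\\0\end{pmatrix},$$

and its transpose is applied similarly.

*Formation of a minor.* Let $B$ and $W$ be given. The minor (2.2) consists of the vectors $A_W^{\mathrm T}\pi$ subject to $(A_{B\setminus W}\ \ C)^{\mathrm T}\pi=0$. We must reduce the number of rows in this representation.

Root the decomposition just constructed. For each row touched by $A_W$, mark one bag containing it, and close the marked set under least common ancestors. At most $2(w+1)|W|$ bags are marked, and each component of the unmarked part of the tree is adjacent to at most two marked bags. Let $\mathcal R'$ be the union of the marked bags.

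Delete from $H(B)$ the rows in $\mathcal R'$ and the columns in $B\cap W$. Let $X$ be a connected component of what remains. We claim that $X$ has at most $2\beta$ neighbors in $\mathcal R'$.

If $X$ contains no row, it is a single column or group and the claim is clear. Otherwise, the bags containing rows of $X$ form a connected set of unmarked bags. Any neighbor in $\mathcal R'$ occurs both in one of these bags and in a marked bag. It must therefore occur in one of the at most two marked bags adjacent to that component of the unmarked tree. This proves the claim.

Partition the columns belonging to $X$ into $C_1$, their entries in the rows of $X$, and $C_2$, their entries in the neighboring rows of $\mathcal R'$. No other column of $K$ meets the rows of $X$, so $C_1$ has full row rank. The constraint $C_1^{\mathrm T}\pi_1+C_2^{\mathrm T}\pi_2=0$ can be solved for $\pi_1$ exactly when $\pi_2$ is orthogonal to $C_2(\operatorname{null}C_1)$, and the solution is then unique.

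The space $C_2(\operatorname{null}C_1)$ is the range of the Schur complement

$$C_2C_2^{\mathrm T}-C_2C_1^{\mathrm T}(C_1C_1^{\mathrm T})^{-1}C_1C_2^{\mathrm T}.$$

We compute this matrix by partial Cholesky factorization, adding the at most $2\beta$ neighboring rows to every bag. Independent columns spanning its range form one new group, which is omitted if empty. Over all components, the work is $|\mathcal R|\beta^{O(1)}$.

The new description has row set $\mathcal R'$ and represents the required minor. Its auxiliary columns, padded with zeros, are images of independent vectors under $(A_{B\setminus W}\ \ C)$, so they are independent. Suppose that $\pi$ satisfies the new constraints and $A_W^{\mathrm T}\pi=0$. Its extension to $\mathcal R$ satisfies $K^{\mathrm T}\pi=0$, and is therefore zero. This proves (P1).

Let $B'$ be any basis of the minor. Then $B'\cup(B\setminus W)$ is a basis of $V$. The new graph for $B'$ is obtained from $H(B'\cup(B\setminus W))$ by contracting each $X$ to a vertex and deleting those with empty groups. Neither operation increases treewidth, so (P2) holds.

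*Cost.* We may take $\rho_{j+1}=2\beta=O(w^2\rho_j)$, and we have $|\mathcal R'|\le2(w+1)\beta|W|$. At depth zero, $|\mathcal R|=m\le n$. Both tasks at depth $j$ therefore take $(2w)^{O(j+1)}|E|\log n$ operations, as required.

Theorem 4.1 gives a vector $v$ in the range of $DA^{\mathrm T}$. One further basis solve gives the $\pi$ with $DA^{\mathrm T}\pi=v$. □

### 5.2. The projected Newton barrier method

Consider the minimization of $c^{\mathrm T}x$ subject to $Ax=b$ and $x\ge0$. Let $x>0$ be feasible, let $D=\operatorname{diag}(x_j)$, and let $e$ be the vector of ones. For a barrier parameter $\mu$, the search direction of Gill et al. (1986) is $Dz$, where

$$z=-\mu^{-1}(I-P)(Dc-\mu e)$$

and $P$ projects onto the range of $DA^{\mathrm T}$. Write $\delta(x,\mu)=\|z\|$. Theorem 4.1 approximates $z$ by a vector lying exactly in the null space of $AD$. Feasibility is thus preserved, and the argument of Roos and Vial (1992) needs little change.

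**Corollary 5.1.** *Suppose that $\operatorname{range}A^{\mathrm T}$ satisfies Assumption A with $\alpha,\gamma=n^{o(1)}$, as it does when $A$ has basis width $n^{o(1)}$. Let a basis and a feasible $x>0$ with $\delta(x,\mu_0)\le\frac12$ be given, and let $\epsilon\in(0,\frac12]$. A feasible point whose objective is within $2n\mu_0\epsilon$ of optimal can be found in $O(\sqrt n\log(1/\epsilon))$ iterations. Each uses $n^{1+o(1)}$ exact operations and succeeds with high probability.*

**Proof.** Suppose that $\delta(x,\mu)\le\frac12$. For some $\pi$, the vector $\eta=c-A^{\mathrm T}\pi$ satisfies $D\eta/\mu=e-z$. Hence $\eta\ge0$, and the duality gap is $x^{\mathrm T}\eta\le2n\mu$.

Compute $\tilde z$ with $AD\tilde z=0$ and $\|\tilde z-z\|\le\|z\|/15$. The point $\bar x=D(e+\tilde z)$ is positive and feasible. With $\circ$ denoting the componentwise product,

$$\delta(\bar x,\mu)\le\|(e+\tilde z)\circ(e-z)-e\|=\|(\tilde z-z)\circ(e-z)-z\circ z\|\le0.3.$$

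Put $\theta=1/(8\sqrt n)$ and $\bar\mu=(1-\theta)\mu$. Then $\delta(\bar x,\bar\mu)\le(0.3+\theta\sqrt n)/(1-\theta)<\frac12$. Repeat until $\mu\le\epsilon\mu_0$. □

### 5.3. Polynomial fitting at complex nodes

Assumption A does not require sparsity. In polynomial fitting, a basis solve is an interpolation problem, which is fast for any distinct nodes. The least-squares problem has a Hankel or Toeplitz normal matrix when the nodes are real or lie on the unit circle, but not for general complex nodes. With $m$ coefficients and $n$ nodes, the usual Arnoldi method takes $O(nm^2)$ operations (see Brubeck, Nakatsukasa and Trefethen, 2021), and conjugate gradients with fast products take $O(nm\log^2n)$.

**Theorem 5.2.** *Let $z_1,\dots,z_n$ be distinct complex numbers, let $d_j>0$ and $y_j\in\mathbb C$, and let $m\le n$. For $\epsilon\in(0,\frac12]$, a randomized algorithm finds with high probability the coefficients of a polynomial $p$ of degree less than $m$ such that*

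$$\sum_jd_j^2|p(z_j)-p_{\rm opt}(z_j)|^2\le\epsilon^2\sum_jd_j^2|p_{\rm opt}(z_j)|^2,$$

*where $p_{\rm opt}$ minimizes $\sum_jd_j^2|p(z_j)-y_j|^2$ among such polynomials. It uses $n\exp(O(\sqrt{\log n\log\log n}))\log(1/\epsilon)$ exact operations.*

**Proof.** Describe a subspace by its nodes, a degree bound $m$ and nonzero complex multipliers $a_j$:

$$V=\{(a_jp(z_j))_{j\in E}:\ \deg p<m\}.$$

Every set $B$ of $m$ elements is a basis. With $\omega(z)=\prod_{j\in B}(z-z_j)$, Lagrange's formula gives

$$T_{ij}=a_i\,\omega(z_i)\cdot\frac1{z_i-z_j}\cdot\frac1{a_j\,\omega'(z_j)}.$$

Both $T$ and $T^*$ are thus scaled Cauchy matrices.

A polynomial that vanishes at the nodes of $B\setminus W$ is a multiple of $\omega_1(z)=\prod_{j\in B\setminus W}(z-z_j)$. The minor (2.2) therefore has the same form as $V$, with multipliers $a_j\omega_1(z_j)$ and degree bound $m-|B\setminus W|$.

On $s$ nodes, products of linear factors, multipoint evaluation, interpolation and Cauchy matrix-vector products all take $O(s\log^2s)$ operations (see Pan, 2001). Hence Assumption A holds with $\alpha=O(\log^2n)$ and $\gamma=1$. Apply Theorem 4.1 with $r_j=d_jy_j$, and interpolate to recover the coefficients. □

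By part (i) of Theorem 4.1, the same computation draws $m$ of the nodes with probability proportional to $\prod_jd_j^2\prod_{i<j}|z_i-z_j|^2$, to within inverse-polynomial total variation distance.

## 6. Future developments and conclusions

### 6.1. Other sparse factorizations

Small basis width is a stronger condition than sparsity of the LU factors. For example, a triangular basis has no fill but may have large treewidth. We have not shown that sparse LU factors alone imply an almost-linear bound for (1.1). By Theorem 4.1, it would suffice to give the minors of such matrices descriptions that satisfy Assumption A with $\alpha,\gamma=n^{o(1)}$.

### 6.2. Conclusions

The results establish the following.

- Under Assumption A with $\gamma=n^{o(1)}$, a barrier iteration costs at most $n^{o(1)}$ times the assumed bound for a basis solve, whatever the weights.
- Fill in the Cholesky factor of $AD^2A^{\mathrm T}$ is no asymptotic obstacle when all the bases have small treewidth.
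- Almost-linear solvers for network systems and for polynomial fitting follow from one argument, which uses only basis solves and minors.

They have the following limitations.

- The bounds count exact operations. The first sweep in Lemma 4.3 may encounter very ill-conditioned bases, and we make no claim about numerical stability or bit complexity.
- The factor $n^{o(1)}$ is large, and the algorithm has not been implemented.
- For pure networks, and when the graph of $AA^{\mathrm T}$ itself has bounded treewidth, specialized methods remain faster.
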